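# Under Normal-Copula Dependence, Midrank Correlation Is Strongest when the Marginals Are Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two continuous random variables joined by a normal copula with parameter $\rho$ have rank correlation $(6/\pi)\arcsin(\rho/2)$. For discrete marginals this formula is only an approximation, and its inverse is used to start correlation matching in the NORTA method. We ask whether the error of the approximation always has the same sign. We prove that it does when ties receive midranks, as in the usual Spearman coefficient. For every pair of non-degenerate marginals, the absolute midrank correlation is at most $(6/\pi)\arcsin(|\rho|/2)$. For $0<|\rho|<1$, equality holds only if both marginals are continuous. The bound extends to non-degenerate measurable functions of two jointly normal vectors with largest canonical correlation $\rho$, which gives a sharp rank version of the Gebelein–Lancaster inequality. Among the ranking rules $(1-\theta)F(x-)+\theta F(x)$, only the midrank rule satisfies the bound for all marginals; the others satisfy it when both marginals are symmetric. For midranks, we also obtain an explicit bracket for the matching parameter, whose width is at most quadratic in the largest probability masses.

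**Key Words:** Correlation; copula; ties; Spearman's rho; Hermite expansion; simulation.

## 1 Introduction

This paper determines the direction in which *ties* move rank correlation when the dependence is given by a normal copula. We first recall the model and the fitting problem from which the question comes.

Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho$, and write $\Phi$ and $\phi$ for the standard normal distribution function and density. Given distribution functions $F_1$ and $F_2$, the *NORTA* construction sets

$$X_l=F_l^{-1}(\Phi(Z_l)),\qquad l=1,2, \tag{1}$$

where $F_l^{-1}$ is the quantile function. Throughout, the marginals are non-degenerate. They may be discrete, continuous or mixed, with any support.

When a marginal has atoms, a rank correlation requires a rule for ranking ties. For $0\le\theta\le1$, put

$$F^{[\theta]}(x)=(1-\theta)F(x-)+\theta F(x),\qquad r^{[\theta]}(\rho;F_1,F_2)=\mathrm{Corr}\big(F_1^{[\theta]}(X_1),F_2^{[\theta]}(X_2)\big).$$

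The *midrank correlation* $r_{\mathrm M}=r^{[1/2]}$ is the population value of Spearman's coefficient computed with average ranks (Nešlehová, 2007). Avramidis et al. (2006) work with $r_X=r^{[1]}$. If both marginals are continuous, every rule gives

$$r_{\mathrm C}(\rho)=\frac6\pi\arcsin\frac\rho2 .$$

In *rank-correlation matching*, one seeks the $\rho$ at which the rank correlation equals a target $\tilde r$. Avramidis et al. (2006) start two of their algorithms at the continuous solution $\rho_0=2\sin(\pi\tilde r/6)$, and allow for a root on either side of it. Yet in none of their thirty test problems is the root closer to zero than $\rho_0$, to the precision of their most accurate results. Must this be so? In other words, does

$$|r^{[\theta]}(\rho;F_1,F_2)|\le r_{\mathrm C}(|\rho|) \tag{2}$$

hold for all marginals?

For midranks, ties reduce the covariance, but they also reduce the two variances, and both effects can be of the same order. Positive dependence alone does not decide which one prevails. Take the copula with density 2 on $(0,\frac12)^2\cup(\frac12,1)^2$. Its rank correlation is $3/4$ with continuous marginals and $1$ with Bernoulli$(1/2)$ marginals. Nor can one argue by introducing ties one marginal at a time. In model (1) with $\rho=1$, one Bernoulli$(1/2)$ marginal and one continuous marginal give $\sqrt3/2$, while two Bernoulli$(1/2)$ marginals give $1$. By continuity, this increase persists for $\rho$ near 1.

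We turn to earlier work. Agresti (1976) compared ordinal measures of association numerically on grids placed over a bivariate normal distribution. Avramidis et al. (2006, Proposition 5) bounded $|r_X-r_{\mathrm C}|$ asymptotically as the probability masses vanish, without determining the sign. Avramidis (2014) treated the existence and uniqueness of the root and the truncation of infinite supports. Mesfioui et al. (2022) and Arends et al. (2025) bound Spearman's coefficient when the marginals are fixed and the copula varies. Loginov (2026) fixes the copula and varies the marginals, as we do, but studies the mean of a fixed function of the categories. Our scores and their variances change with the marginals.

The best previous bound on $|r_{\mathrm M}|$ that we know to hold for all marginals is $|\rho|$, from the maximal correlation theorem (Gebelein, 1941; Lancaster, 1957). Drach et al. (2026) improve that theorem for functions with a bounded number of values. Borell (1985) shows that monotone functions are optimal among functions with *prescribed* distributions. His theorem does not compare one pair of distributions with another, and (2) is such a comparison.

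Our main contribution is a proof of (2) for midranks, with a remainder term. Let $s_l$ be the sum of the cubes of the probability masses of $F_l$, which is the classical tie correction. Theorem 2 states that

$$|r_{\mathrm M}(\rho;F_1,F_2)|\le r_{\mathrm C}(|\rho|)-\frac{s_1+s_2}{16}\big(|\rho|-r_{\mathrm C}(|\rho|)\big).$$

The masses need not be small. In combination with Borell's theorem, this identifies the largest midrank correlation between functions of two jointly normal vectors.

We also settle (2) for the other rules. It holds for every $\theta$ when both marginals are symmetric. For each $\theta\ne1/2$ and each $0<\rho<1$, it fails for some marginals with finite support. Finally, we bound the size of the attenuation for midranks, and so bracket the matching root without evaluating any bivariate normal integral.

Section 2.1 collects known results. Section 2.2 gives estimates for a single atom, and Section 2.3 combines them to prove the inequality. Sections 2.4 and 2.5 treat the other rules and the size of the attenuation. Section 3 gives consequences for solution methods, and Section 4 returns to the numerical examples.

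## 2 Mathematical properties

### 2.1 Background

Let $\gamma$ be the standard normal measure, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. The orthonormal Hermite polynomials $h_k$ satisfy $h_0=1$, $h_1(z)=z$ and $h_k'=\sqrt k\,h_{k-1}$. With $Z$ standard normal, write

$$\hat v_k=\langle v,h_k\rangle,\qquad T_\rho v(z)=\mathbb E\,v\big(\rho z+\sqrt{1-\rho^2}\,Z\big),\qquad u=\Phi-\tfrac12,\qquad \kappa=\frac{\rho}{\sqrt{2-\rho^2}} .$$

**Theorem 1** (known results)

1. *For $v,w\in L^2(\gamma)$, we have $\mathbb E[v(Z_1)w(Z_2)]=\langle T_\rho v,w\rangle=\sum_{k\ge0}\rho^k\hat v_k\hat w_k$.*

2. *We have $\|u\|^2=1/12$, $\langle T_\rho u,u\rangle=r_{\mathrm C}(\rho)\|u\|^2$, and $T_\rho u(z)=\Phi(\kappa z)-\frac12$.*

3. *Let $\mathbf Y$ and $\mathbf Y'$ be jointly normal, each standard normal in $\mathbb R^n$, with cross-covariance $\rho\mathbf I$, where $0\le\rho\le1$. Let $\psi$ be bounded and measurable, and let $\psi^*$ be nondecreasing, with $\psi^*(Z)$ distributed as $\psi(\mathbf Y)$. Then $\mathbb E[\psi(\mathbf Y)\psi(\mathbf Y')]\le\langle T_\rho\psi^*,\psi^*\rangle$.*

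**Proof.** Part 1 is Mehler's formula; see Lancaster (1957). In part 2, the arcsine formula is Pearson's (see Kruskal, 1958), and the last identity follows from $\mathbb E\,\Phi(a+bZ)=\Phi(a/\sqrt{1+b^2})$. The theorem of Borell (1985), also proved in Mossel and Neeman (2015), says that parallel half-spaces maximize $P(\mathbf Y\in S,\mathbf Y'\in S')$ among sets $S,S'$ of given Gaussian measures. Integrating over the level sets of $\psi$ gives part 3. □

For a nonzero $v$ with mean zero, define $R_v(\rho)=\langle T_\rho v,v\rangle/\|v\|^2$. Part 1 and the Cauchy–Schwarz inequality give, as in Hadad et al. (2017),

$$|\mathrm{Corr}(v(Z_1),w(Z_2))|\le\sqrt{R_v(|\rho|)R_w(|\rho|)}\le\tfrac12\big[R_v(|\rho|)+R_w(|\rho|)\big]. \tag{3}$$

This reduces our problem to equal marginals and positive $\rho$.

Put $\Delta(\rho)=\rho-r_{\mathrm C}(\rho)$. In the series $r_{\mathrm C}(\rho)=\sum_{k\ge1}c_k\rho^k$, the coefficients are nonnegative and sum to 1, and $c_3>0$. Also, $\sum_k(k-1)c_k=r_{\mathrm C}'(1)-1=2\sqrt3/\pi-1<0.103$. Since $\rho-\rho^k\le(k-1)\rho(1-\rho)$,

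$$0<\Delta(\rho)\le0.103\,\rho(1-\rho)\qquad\text{for }0<\rho<1. \tag{4}$$

### 2.2 Cells and their properties

Fix a marginal $F$. To each atom $x$ we attach the *cell*

$$I=(a,b)=\big(\Phi^{-1}(F(x-)),\ \Phi^{-1}(F(x))\big),$$

with length $|I|\le\infty$ and mass $p_I=\gamma(I)$. The cells are disjoint. Define the centered midrank function and its residual by

$$f(z)=F^{[1/2]}\big(F^{-1}(\Phi(z))\big)-\tfrac12,\qquad e=u-f .$$

The function $f$ is nondecreasing. On each cell it equals the $\gamma$-average of $u$ over that cell, and off the cells it equals $u$ almost everywhere. Thus $e$ has integral zero on each cell. With $\omega_I=p_I^3/12$ and $s=\sum_Ip_I^3<1$, we have

$$\int_Ie^2\,d\gamma=\omega_I,\qquad\langle f,e\rangle=0,\qquad\|e\|^2=\frac s{12},\qquad\|f\|^2=\frac{1-s}{12}. \tag{5}$$

Set $D=1.96$. We call a cell *short* if $|I|\le D$. A longer cell is *central* if it contains 0, and *lateral* otherwise. A central cell keeps $f$ far from linear, and this alone will give the inequality. When there is no central cell, we will show that $e$ has little weight on the first Hermite polynomials.

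**Proposition 1** *Let $V(I)=\min_c\int_I(z-c)^2\,d\gamma$. Every central cell has $V(I)>0.116$.*

**Proof.** Put $d=D/2$ and $J_t=(t-d,t+d)$. A central cell contains some $J_t$ with $|t|\le d$. The function $V$ increases under inclusion, and $V(J_t)$ is even in $t$. We show that $V(J_t)$ is nonincreasing for $t>0$.

The minimizing $c$ for $J_t$ is the conditional mean $t-\delta$, where

$$\delta=\frac{\int_0^dx\sinh(tx)\phi(x)\,dx}{\int_0^d\cosh(tx)\phi(x)\,dx}.$$

This is the average of the increasing function $x\tanh(tx)$ under the weight $\cosh(tx)\phi(x)$. Removing the decreasing factor $\phi$ can only raise the average. With $y=td$, this gives

$$\delta\le d\Big(\coth y-\frac1y\Big)\le d\Big(\coth y-\frac1{\sinh y}\Big)=d\tanh\frac y2 .$$

Hence $(d+\delta)^2/(d-\delta)^2\le\exp(2y)=\phi(t-d)/\phi(t+d)$. Therefore

$$\frac{\partial}{\partial t}V(J_t)=(d+\delta)^2\phi(t+d)-(d-\delta)^2\phi(t-d)\le0 .$$

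It follows that

$$V(I)\ge V((0,D))=u(D)-D\phi(D)-\frac{(\phi(0)-\phi(D))^2}{u(D)} .$$

To six decimals, $u(D)=0.475002$, $\phi(D)=0.058441$ and $\phi(0)=0.398942$. The right side is $0.1163\ldots$. □

For the other cells we use the Peano kernel of the trapezoidal rule, on the probability scale. Let $H=0$ off the cells and

$$H(z)=\tfrac12\big(\Phi(z)-\Phi(a)\big)\big(\Phi(b)-\Phi(z)\big)\qquad\text{on a cell }I=(a,b).$$

On $I$ we have $H'=-e\phi$ and $0\le H\le p_I^2/8$, and $H$ vanishes at both ends. Moreover $H\le\Phi(1-\Phi)/2$, so $H/\phi$ is bounded. If $v$ is smooth, and $v$ and $v'$ grow at most polynomially, integration by parts gives

$$\int_Ive\,d\gamma=\int_Iv'H\,dz. \tag{6}$$

Taking $v=u$ shows that $H\,d\gamma/\omega_I$ is a probability measure on $I$. Define

$$\beta_I=\frac1{\omega_I}\int_I(T_\rho u)\,e\,d\gamma,\qquad\xi_I=\frac1{\omega_I}\int_I\frac{H^2}\phi\,dz .$$

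**Proposition 2** *Let $0<\rho<1$.*

*(a) We have $\sum_{k\ge1}\hat e_k^2/k=\sum_I\omega_I\xi_I$.*

*(b) Every cell satisfies $\beta_I\ge\kappa$ and*

$$\frac1{\xi_I}\ge\frac12+\frac{\pi^2}{|I|^2}+\frac{\mathrm{dist}(0,I)^2}4. \tag{7}$$

*In particular, $\xi_I\le1/3$ for a short cell.*

*(c) A lateral cell satisfies $\beta_I\ge\kappa+\kappa(1-\kappa^2)/6$ and $\xi_I\le1/2$.*

**Proof.** Sum (6) over the cells with $v=h_k$. This gives $\hat e_k=\sqrt k\,\langle H/\phi,h_{k-1}\rangle$, and (a) is Parseval's identity for $H/\phi$.

By (6) and part 2 of Theorem 1,

$$\beta_I=\kappa\int_I\exp\Big(\frac{(1-\kappa^2)z^2}2\Big)\frac{H\,d\gamma}{\omega_I}\ \ge\ \kappa+\frac{\kappa(1-\kappa^2)}2\int_Iz^2\,\frac{H\,d\gamma}{\omega_I}. \tag{8}$$

Thus $\beta_I\ge\kappa$. Now let $I=(a,b)$ be lateral. By reflection we may assume $a\ge0$, so $b>D$. Under $H\,d\gamma/\omega_I$, the variable $u(z)$ has mean $(u(a)+u(b))/2>0.2375$. Since $z\ge\sqrt{2\pi}\,u(z)$ for $z\ge0$, the last integral in (8) is at least $2\pi(0.2375)^2>1/3$. This proves the bound on $\beta_I$ in (c).

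To bound $\xi_I$, put $\chi=H/\sqrt\phi$. Then $\int_I\chi^2\,dz=\omega_I\xi_I$ and $\chi'-z\chi/2=-e\sqrt\phi$. Squaring the last identity and integrating the cross term by parts, we obtain

$$\omega_I=\int_I\Big[(\chi')^2+\Big(\frac{z^2}4+\frac12\Big)\chi^2\Big]dz. \tag{9}$$

There are no boundary terms, because $\chi$ vanishes at finite endpoints and is $O(\sqrt\phi)$ at infinite ones. Wirtinger's inequality $\int_I(\chi')^2\ge\pi^2|I|^{-2}\int_I\chi^2$ now gives (7). For a short cell, $\pi^2/|I|^2\ge\pi^2/D^2>5/2$.

Finally, suppose $I\subset(0,\infty)$. We use the standard ground-state factorization of the harmonic oscillator on a half-line. The function $W(z)=z/2-1/z$ satisfies $W^2-W'=z^2/4-3/2$, so

$$0\le\int_I(\chi'+W\chi)^2\,dz=\int_I\Big[(\chi')^2+\Big(\frac{z^2}4-\frac32\Big)\chi^2\Big]dz=\omega_I-2\omega_I\xi_I .$$

If $a=0$, the boundary term $W\chi^2$ still vanishes, because $\chi(z)=O(z)$. Hence $\xi_I\le1/2$. □

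### 2.3 The attenuation inequality

The quantity $\langle T_\rho e,e\rangle=\sum_k\rho^k\hat e_k^2$ contains interactions between all pairs of cells. In contrast, $\sum_k\hat e_k^2$ and $\sum_k\hat e_k^2/k$ are sums over single cells. We therefore bound $\rho^k$ by a combination of $1$ and $1/k$.

**Proposition 3** *For each $0<\rho<1$ there are $A,B\ge0$ such that $\rho^k\le A+B/k$ for all integers $k\ge1$, and*

$$A+\frac B3\le2\kappa-\rho,\qquad A+\frac B2\le2\kappa-\rho+\frac{\kappa(1-\kappa^2)}3. \tag{10}$$

**Proof.** Put $y_k=k\rho^k$. We need $y_k\le Ak+B$. If $\rho\le2/3$, then $y_k$ is nonincreasing for $k\ge2$, and we take $A=0$ and $B=\max(\rho,2\rho^2)$.

If $\rho>2/3$, we take the line through $(2,y_2)$ and $(3,y_3)$, so that $A=3\rho^3-2\rho^2>0$ and $B=6\rho^2(1-\rho)$. The increments $y_{k+1}-y_k=\rho^k(\rho-k(1-\rho))$ decrease as long as they are nonnegative, and stay negative afterwards. So the first increment is at least $A$ and all later ones are at most $A$. This gives $y_k\le Ak+B$ for all $k$.

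In both cases,

$$A+\frac B3=\rho\max\Big(\frac13,\frac{2\rho}3,\rho^2\Big),\qquad A+\frac B2=\rho\max\Big(\frac12,\rho\Big)\le\rho\,\frac{1+\rho^2}2 .$$

Write $t=1-\rho^2$, so that $(2\kappa-\rho)/\rho=2(1+t)^{-1/2}-1$. This quantity is at least $1-t=\rho^2$, and at least $\sqrt2-1>1/3$. The term $2\rho/3$ is the maximum only for $1/2\le\rho\le2/3$, and there the quantity is at least $4/\sqrt7-1>4/9$. This proves the first inequality in (10).

Since $1-\kappa^2=2t/(1+t)$, the right side of the second inequality equals $\rho\,[(2+8t/3)(1+t)^{-3/2}-1]$. It is at least $\rho(1-t/2)=\rho(1+\rho^2)/2$, because

$$\Big(1-\frac t4\Big)(1+t)^{3/2}\le\Big(1-\frac t4\Big)(1+t)\Big(1+\frac t2\Big)=1+\frac{5t}4+\frac{t^2(1-t)}8\le1+\frac{4t}3 .\qquad\square$$

**Theorem 2** *For all non-degenerate $F_1,F_2$ and all $\rho\in[-1,1]$,*

$$|r_{\mathrm M}(\rho;F_1,F_2)|\le r_{\mathrm C}(|\rho|)-\frac{s_1+s_2}{16}\,\Delta(|\rho|). \tag{11}$$

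*If $0<|\rho|<1$, then $|r_{\mathrm M}(\rho;F_1,F_2)|=r_{\mathrm C}(|\rho|)$ if and only if both marginals are continuous.*

**Proof.** The cases $\rho=0,\pm1$ are immediate. By (3), it suffices to prove that, for a single marginal and $0<\rho<1$,

$$R_f(\rho)\le r_{\mathrm C}(\rho)-\frac s8\,\Delta(\rho). \tag{12}$$

Suppose first that there is a central cell $I$. We separate the linear Hermite term from the others and control it by a quantization error, a device also used by Drach et al. (2026). Let $\lambda=\hat f_1^2/\|f\|^2$. Since $f$ is constant on $I$, Proposition 1 gives

$$1-\lambda=\min_\alpha\|h_1-\alpha f\|^2\ge V(I)>0.116>\tfrac98(0.103).$$

By part 1 of Theorem 1 and (4),

$$R_f(\rho)\le\lambda\rho+(1-\lambda)\rho^2=\rho-(1-\lambda)\rho(1-\rho)\le\rho-\tfrac98\Delta(\rho)=r_{\mathrm C}(\rho)-\tfrac18\Delta(\rho).$$

This implies (12), because $s<1$.

Suppose now that every cell is short or lateral. Expand $f=u-e$ and use $\langle T_\rho u,u\rangle=r_{\mathrm C}(\rho)(\|f\|^2+\|e\|^2)$. This gives

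$$\|f\|^2\big(r_{\mathrm C}(\rho)-R_f(\rho)\big)=2\langle T_\rho u,e\rangle-\langle T_\rho e,e\rangle-r_{\mathrm C}(\rho)\|e\|^2. \tag{13}$$

Take $A$ and $B$ from Proposition 3. Since $\hat e_0=0$, Proposition 2(a) yields

$$2\langle T_\rho u,e\rangle-\langle T_\rho e,e\rangle\ge\sum_I\omega_I\,(2\beta_I-A-B\xi_I).$$

Each expression in parentheses is at least $\rho$. For a short cell, this follows from Proposition 2(b) and the first inequality in (10). For a lateral cell, it follows from Proposition 2(c) and the second. So the right side of (13) is at least $\Delta(\rho)\|e\|^2$. By (5),

$$r_{\mathrm C}(\rho)-R_f(\rho)\ge\frac s{1-s}\,\Delta(\rho),$$

which again implies (12). The equality statement follows from (11), because $\Delta>0$ on $(0,1)$ and $s_l=0$ exactly when $F_l$ is continuous. □

The inequality does not require the transformations in (1) to be monotone, or to depend on one normal variable each.

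**Corollary 1** *Let $\mathbf Y_1$ and $\mathbf Y_2$ be jointly normal vectors with largest canonical correlation $\rho$. Let $X_l=g_l(\mathbf Y_l)$ be non-degenerate, where $g_l$ is measurable and real-valued, and let $F_l$ be the distribution function of $X_l$. Then the absolute midrank correlation of $X_1$ and $X_2$ is at most the right side of (11). Its maximum over all such $g_1,g_2$ is $r_{\mathrm C}(\rho)$.*

**Proof.** Pass to canonical coordinates, discarding redundant coordinates and adding independent ones as needed. Both vectors are then standard normal in $\mathbb R^n$, and the coordinate pairs are independent with correlations in $[0,\rho]$.

Let $\psi_l=F_l^{[1/2]}\circ g_l-\frac12$, with multivariate Hermite coefficients $\hat\psi_{l,\mathbf k}$. Apply Mehler's formula in each coordinate, and write $|\mathbf k|=k_1+\dots+k_n$. Then

$$\big|\mathbb E[\psi_1(\mathbf Y_1)\psi_2(\mathbf Y_2)]\big|\le\sum_{\mathbf k}\rho^{|\mathbf k|}|\hat\psi_{1,\mathbf k}\hat\psi_{2,\mathbf k}|\le\prod_{l=1}^2\Big(\sum_{\mathbf k}\rho^{|\mathbf k|}\hat\psi_{l,\mathbf k}^2\Big)^{1/2}.$$

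The centered midrank function $f_l$ of $F_l$ is nondecreasing, and $f_l(Z)$ is distributed as $\psi_l(\mathbf Y_l)$. By part 3 of Theorem 1, the $l$-th sum on the right is at most $\langle T_\rho f_l,f_l\rangle$. Divide by $\|f_1\|\|f_2\|$ and apply (12), which also holds at $\rho=0$ and $\rho=1$. The first pair of canonical variables attains $r_{\mathrm C}(\rho)$. □

For example, Corollary 1 applies to the totals, or to the maxima, of two groups of counts in a NORTA vector.

### 2.4 Other rules for ranking ties

Let $P(z)$ be the mass of the cell containing $z$, with $P=0$ off the cells. Under the rule $\theta$, the centered rank function is $f+q$, where

$$q=(\theta-\tfrac12)\big(P-\langle P,1\rangle\big).$$

We call a marginal *symmetric* if $X$ and $c-X$ have the same distribution for some constant $c$.

**Proposition 4**

*(a) If $F_1$ and $F_2$ are symmetric, then (2) holds for every $\theta$ and $\rho$. It is strict if $0<|\rho|<1$ and at least one marginal has an atom.*

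*(b) If $\theta\ne1/2$ and $0<\rho<1$, there is an $F$ with finite support such that $r^{[\theta]}(\rho;F,F)>r_{\mathrm C}(\rho)$.*

**Proof.** For a symmetric marginal, the family of cells is invariant under $z\mapsto-z$. Hence $f$ is odd, while $q$ is even with mean zero. For $0<\rho<1$, (4) gives $\rho^2\le r_{\mathrm C}(\rho)$. Together with (12), this yields

$$\langle T_\rho(f+q),f+q\rangle\le\langle T_\rho f,f\rangle+\rho^2\|q\|^2\le r_{\mathrm C}(\rho)\|f+q\|^2 .$$

The last inequality is strict if $s>0$. Part (a) now follows from (3).

For (b), let $w=T_\rho u-r_{\mathrm C}(\rho)u$. This function is odd and smooth, satisfies $\int|w'|\,dz\le2$, and tends to $(1-r_{\mathrm C}(\rho))/2>0$ at $+\infty$. So there is a bounded interval $J$ with

$$K:=(\theta-\tfrac12)\,\gamma(J)\int_Jw\,d\gamma>0 .$$

Divide $J$ into $n$ cells of equal mass, and divide each of the two remaining half-lines into $n^2$ cells of equal mass. These cells define a marginal with finite support.

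Its centered rank function is $v=u+q-e$, and $\|q-e\|=O(1/n)$. By (6), $\langle w,e\rangle=O(n^{-2})$. Since $w$ has mean zero, $\langle w,q\rangle=K/n+O(n^{-2})$. Therefore

$$\langle T_\rho v,v\rangle-r_{\mathrm C}(\rho)\|v\|^2=2\langle w,q-e\rangle+O(n^{-2})=\frac{2K}n+O(n^{-2}),$$

which is positive for large $n$. □

Thus (2) holds for all marginals if and only if $\theta=1/2$. For the function $r_X$ of Avramidis et al. (2006), the root can be closer to zero than $\rho_0$, but only if a marginal is asymmetric.

### 2.5 Size of the attenuation

Let $m_l$ be the largest probability mass of $F_l$, with $m_l=0$ for a continuous marginal. The next result gives an elementary bound in the opposite direction. It also gives the best coefficient of $s_1+s_2$ when the masses are small.

**Proposition 5**

*(a) For $0\le\rho\le1$, we have $r_{\mathrm C}(\rho)-r_{\mathrm M}(\rho)\le\frac32(m_1^2+m_2^2)$.*

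*(b) Fix $0<\rho<1$. Along any sequence of marginals with $0<m_1+m_2\to0$,*

$$\liminf\frac{r_{\mathrm C}(\rho)-r_{\mathrm M}(\rho)}{s_1+s_2}\ \ge\ \frac{\rho}{\sqrt{2-\rho^2}}-\frac3\pi\arcsin\frac\rho2 ,$$

*and some sequence attains equality.*

**Proof.** By continuity, we may assume $0<\rho<1$ in (a). The functions $T_\rho u$ and $T_\rho f_1$ are smooth and nondecreasing, with values in $[-\frac12,\frac12]$. Hence (6) gives

$$\langle T_\rho u,u\rangle-\langle T_\rho f_1,f_2\rangle=\langle T_\rho u,e_1\rangle+\langle T_\rho f_1,e_2\rangle\le\frac{m_1^2+m_2^2}8 .$$

The covariance $\langle T_\rho f_1,f_2\rangle$ of two nondecreasing functions is nonnegative, and $\|f_1\|\|f_2\|\le1/12$. So $r_{\mathrm M}\ge12\langle T_\rho f_1,f_2\rangle$, and (a) follows.

For (b), expanding $f_l=u-e_l$ gives

$$r_{\mathrm M}\sqrt{(1-s_1)(1-s_2)}=r_{\mathrm C}-\sum_Ip_I^3\beta_I+12\langle T_\rho e_1,e_2\rangle, \tag{14}$$

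where the sum runs over the cells of both marginals. By (7), a cell with $\xi_I\ge\epsilon$ has length at least $\pi\sqrt\epsilon$ and lies within distance $2/\sqrt\epsilon$ of zero. Its mass is therefore bounded below in terms of $\epsilon$. It follows that $\sup_I\xi_I\to0$ along the sequence.

Since $k\rho^k$ is bounded, Proposition 2(a) and the Cauchy–Schwarz inequality show that the last term in (14) is $o(s_1+s_2)$. Also $s_l\le m_l^2\to0$, and $r_{\mathrm M}\to r_{\mathrm C}$ by (a) and Theorem 2. Thus (14) becomes

$$r_{\mathrm C}-r_{\mathrm M}=\sum_Ip_I^3\Big(\beta_I-\frac{r_{\mathrm C}}2\Big)+o(s_1+s_2).$$

The inequality follows from $\beta_I\ge\kappa$. If each marginal has a single cell that shrinks to zero, then $\beta_I\to\kappa$ by (8), and equality holds. □

Suppose that $F_l$ is supported on $n_l$ points. Then $s_l\ge n_l^{-2}$, and equal masses give $m_l^2=n_l^{-2}$. By Theorem 2 and part (a), the least possible attenuation at a fixed $0<\rho<1$ is of exact order $n_1^{-2}+n_2^{-2}$.

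## 3 Consequences for solution methods

We state the bracket for a positive target. A negative midrank target reduces to this case on replacing $X_2$ by $-X_2$.

**Corollary 2** *Let $0<\tilde r<1$ and $M=m_1^2+m_2^2$. Every solution $\rho^*$ of $r_{\mathrm M}(\rho;F_1,F_2)=\tilde r$ satisfies*

$$2\sin\frac{\pi\tilde r}6\ \le\ \rho^*\ \le\ 2\sin\Big(\frac\pi6\min\big\{1,\ \tilde r+\tfrac32M\big\}\Big). \tag{15}$$

*This interval has length at most $\pi M/2$. A solution exists if $\tilde r+\frac32M\le1$.*

**Proof.** For $\rho\le0$, the function $T_\rho f_1$ is nonincreasing, so $r_{\mathrm M}(\rho)\le0$. Hence $\rho^*>0$. Theorem 2 and Proposition 5(a) give $\tilde r\le r_{\mathrm C}(\rho^*)\le\tilde r+\frac32M$, which is (15). The slope of $r_{\mathrm C}^{-1}$ is at most $\pi/3$, and this bounds the length. Existence follows from continuity, $r_{\mathrm M}(0)=0$ and $r_{\mathrm M}(1)\ge1-\frac32M$. □

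**Root finding.** The bracket uses only the largest mass of each marginal, so infinite supports need no truncation. Its left endpoint is the best lower bound that does not depend on the marginals. This remains true among marginals with finite support, since $M$ can be arbitrarily small.

By Proposition 4(a), the left endpoint is also valid for $r_X$ when both marginals are symmetric. In that case, methods NI1 and NI3 of Avramidis et al. (2006) can start from the bracket $[\rho_0,1]$, and their method NI2A always integrates away from zero.

**Estimation.** The statistic $2\sin(\pi\hat r/6)$, where $\hat r$ is the sample Spearman coefficient, is a standard estimator of $\rho$ for continuous marginals (Liu et al., 2012). Suppose that it is computed with average ranks from independent observations of (1). Then $\hat r\to r_{\mathrm M}(\rho)$ almost surely, by the Glivenko–Cantelli theorem and the law of large numbers. The limit of the estimator therefore lies between $0$ and $\rho$, within $\pi M/2$ of $\rho$. If $0<|\rho|<1$, a single atom in either marginal makes the estimator inconsistent, and its asymptotic bias is toward zero.

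## 4 Numerical examples

Table 1 compares $\rho_0$ with the roots of $r_X(\rho)=\tilde r$ reported by Avramidis et al. (2006, Table 1, tolerance $10^{-4}$). In column Bin($n$), both marginals are binomial with $n$ trials and success probability $1/2$. The NB columns are their three negative binomial pairs, in order of decreasing discreteness.

Table 1: The continuous solution $\rho_0$ and the reported roots.

| $\tilde r$ | $\rho_0$ | Bin(3) | Bin(100) | Bin(1000) | NB 1 | NB 2 | NB 3 |
|---|---|---|---|---|---|---|---|
| −0.50 | −0.5176 | −0.6079 | −0.5203 | −0.5179 | −0.5341 | −0.5184 | −0.5177 |
| 0.05 | 0.0524 | 0.0604 | 0.0526 | 0.0524 | 0.0542 | 0.0524 | 0.0524 |
| 0.20 | 0.2091 | 0.2399 | 0.2099 | 0.2091 | | | |
| 0.43 | 0.4465 | | | | 0.4616 | 0.4469 | 0.4465 |
| 0.90 | 0.9080 | 0.9760 | 0.9111 | 0.9083 | 0.9336 | 0.9092 | 0.9081 |
| 0.96 | 0.9635 | | | | 0.9903 | | |
| 0.98 | 0.9818 | 0.9990 | 0.9851 | 0.9821 | | 0.9832 | 0.9819 |

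Proposition 4(a) proves the pattern in the binomial columns, for every $n$ and every feasible target. The negative binomial marginals are asymmetric, so our results do not cover those columns under the rule $\theta=1$. With midranks, Theorem 2 covers all six pairs.

To illustrate Corollary 2, take two Bin(1000) marginals. Here $m_1=m_2<0.02523$, so $\frac32M<0.00191$. The midrank root lies in $[0.5176,\,0.5196]$ for $\tilde r=0.5$, and in $[0.9079,\,0.9098]$ for $\tilde r=0.9$. By comparison, a direct evaluation of the correlation at one value of $\rho$ is a sum over about a million support points.

## 5 Conclusion

Under a normal copula, continuous marginals maximize the absolute midrank correlation, and for $0<|\rho|<1$ they are the only maximizers. Pearson's arcsine formula is therefore the sharp analog, for Spearman's coefficient with ties, of the Gaussian maximal correlation bound. Among the rules $F^{[\theta]}$, this property characterizes midranks. For midrank matching, it makes the customary starting point an endpoint of a guaranteed bracket.

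Three problems remain: (1) find the best coefficient of $s_1+s_2$ in (11) over all marginals, which we determined only in the small-mass limit; (2) decide which asymmetric families satisfy (2) under the rule $\theta=1$; and (3) describe the other copulas for which continuous marginals maximize the midrank correlation.
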